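# Tight Error Exponents For Learning Halfspace Reference Classes Under Moment And Density Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized prediction, a learner answers a query with a sparse linear classifier and a halfspace, containing the query, on which that classifier is accurate. Huang and Juba obtained conditional error $O(\mathrm{opt}^{1/4})$ under well-behaved distributions and asked whether this can be improved. We prove lower bounds and match them up to logarithmic factors.

Under the hypotheses used by their gradient lemma, namely bounded variance and one-dimensional density bounds, improving the exponent $1/4$ is NP-hard. Under the full well-behaved assumption, the barrier for learners with $d^{2-\gamma}$ examples is $\mathrm{opt}^{3/5}$. More generally, with $q$ bounded moments and bounded densities in dimensions up to $k$, the exponent is $\max_{j\le k}(j+1-2j/q)/(j+3)$. These last two lower bounds are unconditional for statistical queries, and hold for general efficient learners under a planted-vector assumption. For $q<4$, that assumption also removes the restriction on the number of examples.

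## 1 Introduction

A simple rule can be accurate on a sub-population even when it is inaccurate overall. Huang and Juba [HJ25b] use this observation to make interpretable predictions. Given a query, they learn a sparse linear classifier together with a *reference class*, which is a homogeneous halfspace containing the query. The prediction is only as trustworthy as the error rate in that class. If the best class has error $\epsilon$, their algorithm finds one with error $O(\epsilon^{1/4})$.

This loss is not statistical, since exhaustive search attains $O(\epsilon)$ from $\tilde O(d/\epsilon)$ examples. In this work, we ask how much of it is computationally necessary.

### 1.1 Background

Ordinary agnostic classification with homogeneous halfspaces admits error $O(\epsilon)$ under similar distributional assumptions [DKTZ20]. For reference classes, only one side of the hyperplane is scored, and the published guarantees are weaker. They are $\tilde O(\epsilon^{1/2})$ for Gaussian marginals without a query [HJ25a], and $O(\epsilon^{1/4})$ for well-behaved marginals [HJ25b].

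The closest lower bound, due to Huang and Juba [HJ26], rules out additive error $1/\log^{1/2+\gamma}d$ under a lattice assumption. It does not exclude error $O(\epsilon)$.

### 1.2 Our Results

Let $\mathcal W(q,k)$ be the family of marginals with bounded $q$th moments whose projections of dimension at most $k$ have bounded density (cf. Definition 2.2). The value $q=\infty$ stands for sub-exponential tails, so centered well-behaved marginals belong to $\mathcal W(\infty,2)$. Define

$$\alpha(q,k)=\max_{1\le j\le k}\frac{j+1-2j/q}{j+3}.$$

The maximum is attained at $j=1$ when $q\le3$, and at $j=k$ when $q\ge3$. Thus, density bounds in higher dimensions help only when more than three moments are bounded.

**Lower bounds:** We show that error below a constant multiple of $\epsilon^{\alpha}/\sqrt{\ln(1/\epsilon)}$ is out of reach in the following settings (cf. Theorems 3.1 and 3.2). The learner may output any classifier, while the benchmark uses a constant one.

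| Marginals | Exponent | Learners excluded | Basis |
|---|---|---|---|
| $\mathcal W(2,1)$ | $1/4$ | all polynomial-time | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $\mathcal W(q,k)$, $q<4$ | $\alpha(q,k)$ | all polynomial-time | Assumption 2.3 |
| Well-behaved | $3/5$ | efficient, $d^{2-\gamma}$ examples | Assumption 2.3; unconditional for statistical queries |
| Every $\mathcal W(q,k)$ | $\alpha(q,k)$ | efficient, $d^{2-\gamma}$ examples | as above |

**Tightness:** A polynomial-time algorithm attains $\tilde O(\epsilon^{\alpha(q,k)})$ from a number of examples linear in $d$ (cf. Theorem 4.1). Every row of the table is therefore tight.

**Organization:** Section 2 defines the problem and the computational models. Section 3 presents the lower bounds, Section 4 the algorithm, and Section 5 what remains open. The proofs are in the appendices.

### 1.3 Technical Overview

Consider the well-behaved case. We place all noisy labels in a cluster of mass $\eta$, and set $\rho\approx\epsilon/\eta$. Along a hidden direction $v$, most of the cluster sits near $-\rho$, just outside the halfspace of $v$. An $O(\rho)$ fraction sits at constant distance, and is chosen to cancel the first and third moments.

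The variance along $v$ is then about $\rho$. Giving every other direction the same variance hides $v$ from the first three moments. Since the cluster is thin in *only one* direction, each planar projection spreads it over area at least about $\rho\cdot\sqrt\rho$. Bounded density therefore permits $\eta\approx\rho^{3/2}$, which gives $\eta\approx\epsilon^{3/5}$.

When $q<4$, a subquadratic sample of the cluster already has the required moment bounds. After smoothing, that sample is itself a legal cluster, from which a reduction can draw as many examples as it likes. For NP-hardness, we build the cluster from a tensor power of the linear relaxation of 3-coloring.

The algorithm shows that such clusters are the only obstacle. If a linear program fails to find a good halfspace, its dual exhibits a cluster that is thin along $v$. When this cluster has mass much larger than $\epsilon^\alpha$, its second-moment matrix locates $v$.

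### 1.4 Related Works

Hiding a moment-matched direction in a Gaussian is the method of Diakonikolas, Kane and Stewart [DKS17]. Our statistical query and low-degree calculations are standard, and follow [FGRVX17, BBHLS21]. The $d^2$ sample threshold is familiar from planted sparse vectors [HSSS16, MW21], and related subquadratic barriers are known for robust regression [ABCS26]. Our contribution here is the one-sided construction and its exact trade-off with the moment and density bounds.

Distribution-free hardness for halfspaces goes back to [ABSS97, GR09], and [DKM19] treats large margins. Our reduction uses a linear encoding of constraints as in [ABSS97], and a collision argument in the spirit of smooth label cover [Kho02]. To reach the exponent $1/4$, it must also keep a margin of $\sqrt\rho$ standard deviations at noise rate $\rho$, the largest order possible for a mean-zero variable. The algorithm borrows localization from [ABL17] and the enumeration of classifiers from [HJ25b].

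## 2 Preliminaries

### 2.1 Mathematical Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $a_+=\max(a,0)$. The projection of $x$ onto a subspace $V$ is $x_V$. For $w\ne0$, let $h(w)=\{x:\langle w,x\rangle\ge0\}$.

The symbols $G$ and $g$ denote a fresh standard Gaussian scalar and vector. Implicit constants may depend on $q$, $k$, the sparsity $s$, and the distribution parameters, but never on $d$ or $\epsilon$. We assume $d\ge k$.

### 2.2 Personalized Prediction And Computational Models

For a distribution on $\mathbb R^d\times\{0,1\}$, let

$$\mathrm{err}(c,w)=\Pr[c(x)\ne y\mid x\in h(w)].$$

**Definition 2.1 (Personalized Prediction).** The learner receives labeled examples, a query $x_0$, and $\epsilon>0$. It is promised that some $s$-sparse linear classifier $c^*$ and unit vector $v$ satisfy $x_0\in h(v)$ and $\mathrm{err}(c^*,v)\le\epsilon$. It *achieves error* $\tau$ if, with probability at least $2/3$, it returns $(c,w)$ with $x_0\in h(w)$ and $\mathrm{err}(c,w)\le\tau$.

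As in [HJ25b], $s=O(1)$ and classifiers may have a threshold. In particular, the constant classifier $0$ is sparse.

**Definition 2.2 (Distribution Families).** For $q\in[2,\infty]$ and $k\ge1$, a marginal belongs to $\mathcal W(q,k)$, with parameters $K,U\ge1$ and $R>0$, if the following hold.

1. Every unit $u$ has $\|\langle u,x\rangle\|_q\le K$. For $q=\infty$, we instead require $\|\langle u,x\rangle\|_p\le Kp$ for all $p\ge1$.
2. Every projection of dimension at most $k$ has density at most $U$.
3. Every homogeneous halfspace has mass at least $R$.

A centered marginal is *well-behaved* [HJ25b] if it belongs to $\mathcal W(\infty,2)$ and has two further properties. Its one-dimensional densities are at least a constant $L$ on $[-1,1]$. On each subspace $V$ of dimension at most two, its density is at most $\psi(\|x\|)$ for some $\psi\le U$ with $\int_V\|x\|\psi(\|x\|)\,dx\le U$.

**Statistical queries:** The oracle $\mathrm{VSTAT}(n)$ [FGRVX17] models estimates from $n$ examples. Given $\phi(x,y)\in[0,1]$ with mean $p$, it returns $p$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

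**A planted direction:** For small $\rho>0$, put $\ell=2\sqrt{\ln(1/\rho)}$ and $\beta=\rho/\ell$. Let $T$ equal $-2$ with probability $p_-$, equal $1$ with probability $p_+$, and equal $0$ otherwise, where

$$p_-=\frac{\rho(1-\rho)(1-2\rho)}{6(1+3\rho)},\qquad p_+=\rho+2p_-\le\frac{4\rho}3.$$

Then $\mathbb ET=\rho$, $\mathbb ET^2=\rho+6p_-$, and $\mathbb ET^3=\rho-6p_-$. Substitution shows that $S=T-\rho+\beta G$ satisfies

$$\mathbb ES=\mathbb ES^3=0,\qquad \sigma^2:=\mathbb ES^2\in[\rho/2,2\rho].\tag{1}$$

Let $P_0=\mathcal N(0,\sigma^2I)$. For a unit vector $v$, let $P_v$ be the law of $Sv+\sigma g_{v^\perp}$.

**Assumption 2.3.** For all fixed, sufficiently small $\rho,\gamma>0$, no polynomial-time algorithm given $\lceil d^{2-\gamma}\rceil$ samples distinguishes $P_0$ from $P_v$, for a uniformly random $v$, with advantage $1/2$.

This is the planted-vector conjecture of Mao and Wein [MW21] with a skewed prior in place of theirs. Our prior contains Gaussian noise of constant variance, so the lattice attacks they discuss do not apply. We verify the usual low-degree evidence for it.

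**Proposition 2.4.** Fix $\rho$. Let $F$ be a square-integrable function of $n$ samples that is a sum of terms involving at most $D$ samples each, such as a polynomial of degree $D$. If $nD=o(d^2)$, the means of $F$ under the two hypotheses differ by $o(\sqrt{\mathrm{Var}_{P_0}F})$.

## 3 Hardness Of Learning Homogeneous Halfspace Reference Classes

### 3.1 Construction Overview

Fix $q$, $k$, and a small $\epsilon$. With $\alpha=\alpha(q,k)$, set

$$\rho=\epsilon^{1-\alpha},\qquad M=\epsilon^{-1/q},\qquad \eta=\frac{\epsilon^\alpha}{4\ell}.$$

The definition of $\alpha$ gives $\epsilon^\alpha\le M^j\rho^{(j+1)/2}$ for every $j\le k$. Hence,

$$4\eta\rho\le\epsilon,\qquad \eta\le M^j\beta\rho^{(j-1)/2}\quad(1\le j\le k).\tag{2}$$

For any distribution $P$ on $\mathbb R^d$, define the labeled distribution $\mathcal D[P]$ as follows.

- With probability $1-\eta$, draw $x\sim\mathcal N(0,I)$ and set $y=0$.
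- With probability $\eta$, draw $z\sim P$, set $x=M(z+\beta g)$, and let $y$ be a fair coin.

We call the second component the *cluster*. The fraction of it inside $h(w)$ is

$$m_P(w)=\Pr[\langle w,z+\beta g\rangle\ge0].$$

### 3.2 Hardness Analysis

We state the two lower bounds first, followed by their ingredients.

**Theorem 3.1.** Fix $q\in[2,\infty]$ and $k\ge1$. There are constants $K,U,R,c_1>0$ such that, for every sufficiently small fixed $\epsilon$ and every $\gamma\in(0,1)$, none of the following achieves error $c_1\epsilon^{\alpha(q,k)}/\sqrt{\ln(1/\epsilon)}$ on $\mathcal W(q,k)$ for all large $d$.

- **(a)** An algorithm making at most $2^{d^{\gamma/3}}$ queries to $\mathrm{VSTAT}(d^{2-\gamma})$.
- **(b)** Under Assumption 2.3, a polynomial-time algorithm using at most $d^{2-\gamma}$ examples.
- **(c)** Under Assumption 2.3 and when $q<4$, any polynomial-time algorithm.

For $(q,k)=(\infty,2)$, where $\alpha=3/5$, parts (a) and (b) hold even for centered well-behaved marginals.

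Since $\epsilon$ is fixed, the learner's resources may depend on it arbitrarily.

**Theorem 3.2.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are constants $K,U,R,c_1>0$ such that, for every sufficiently small fixed $\epsilon$, no polynomial-time algorithm achieves error $c_1\epsilon^{1/4}/\sqrt{\ln(1/\epsilon)}$ on $\mathcal W(2,1)$. This holds even for centered marginals whose one-dimensional densities are at least $1/10$ on $[-1,1]$.

The exponent $1/4$ in [HJ25b] comes from its Gradient Projection Lower Bound (Lemma 3.2 there). That proof uses only the distributional properties listed in Theorem 3.2. Any polynomial improvement must therefore use further properties.

Both theorems rest on the fact that no classifier can predict the cluster's labels, so the reference class has to avoid the cluster.

**Lemma 3.3 (Embedding).** The following hold for $\mathcal D[P]$.

1. Every halfspace containing the origin has mass at least $1/4$. Every one-dimensional density is at least $1/10$ on $[-1,1]$.
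2. Every pair $(c,w)$ has $\mathrm{err}(c,w)\ge\eta\,m_P(w)/2$. If $m_P(v)\le2\rho$, then $\mathrm{err}(0,v)\le\epsilon$.
3. If $q<\infty$ and $\mathbb E_P|\langle u,z\rangle|^q=O(\rho)$ for all unit $u$, the moment condition holds with $K=O(1)$.
4. If, for each $j\le k$, the $j$-dimensional densities of $z+\beta g$ are $O(\beta^{-1}\rho^{-(j-1)/2})$, the density condition holds with $U=O(1)$.

For $P=P_v$, avoiding the cluster requires finding a vector correlated with $v$.

**Lemma 3.4 (Hidden Reference Class).** The marginal of $\mathcal D[P_v]$ is centered and lies in $\mathcal W(q,k)$ with constant parameters. It is well-behaved when $q=\infty$ and $k\ge2$. Moreover, $m_{P_v}(v)\le11\rho/6$, while $m_{P_v}(w)\ge1/10$ for every unit $w$ with $|\langle w,v\rangle|\le1/2$.

For Theorem 3.2, we use Petrank's theorem [Pet94]. For some absolute $\gamma_0\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of edges monochromatic. Call graphs of the second kind *far*.

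**Proposition 3.5 (Worst-Case Cluster).** There is an absolute $c_2>0$ with the following property. For every fixed $\rho\in(0,1/2]$, a graph can be mapped in polynomial time to a samplable mean-zero distribution $P$ with $\mathbb E\langle u,z\rangle^2\le\rho$ for all unit $u$, such that:

- if the graph is 3-colorable, some unit $v$ has $\Pr[\langle v,z\rangle=-\rho]=1-\rho$;
- if the graph is far, every $w$ has $\Pr[\langle w,z\rangle\ge0]\ge c_2$.

Appendix A proves the two lemmas and Theorem 3.1. Appendix B proves Proposition 3.5 and Theorem 3.2.

## 4 Tightness: An Algorithm For Personalized Prediction

### 4.1 Algorithm Overview

First fix a classifier, and relabel so that $y=1$ marks its mistakes. Let $j$ attain the maximum defining $\alpha$. Put $\Lambda=K\epsilon^{-1/q}$ if $q<\infty$, and $\Lambda=eK\ln(1/\epsilon)$ otherwise. For a sufficiently large $C=C(k)\ge128$, set

$$\tau=C\left(U\Lambda^j\epsilon^{(j+1)/2}\right)^{2/(j+3)}\ge128\epsilon,\qquad \theta_0=\frac{\epsilon}{U\Lambda}.$$

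The procedure below keeps a guess $u$ that should be within distance $\theta$ of $v$. The initial call is $\mathrm{Refine}(0,1)$.

**Algorithm 1: $\mathrm{Refine}(u,\theta)$**

1. Draw $n=O(d/\epsilon^2)$ fresh examples. Let $I=\{i:y_i=1,\ \langle u,x_i\rangle\le\theta\Lambda\}$.
2. Minimize $\frac1n\sum_{i\in I}(1+\langle w,x_i\rangle)_+$ subject to $\langle w,x_0\rangle\ge0$. Record the minimizer, replacing it by any nonzero feasible vector if it is zero.
3. Stop if the minimum is at most $\tau$, or if $\theta\le\theta_0$. Otherwise, use the dual program to find weights $a_i\in[0,1]$, $i\in I$, with $\frac1n\sum a_i=\tau$ and $\sum a_ix_i\in\mathbb R_{\ge0}\,x_0$.
4. Form $\Sigma=\frac1n\sum a_ix_ix_i^\top$, summing over $i\in I$ with $\langle u,x_i\rangle\ge-2\theta\Lambda$. Let $B$ be the span of its $j-1$ lowest eigenvectors.
5. Call $\mathrm{Refine}(u',\theta/2)$ for each $u'$ in a $\theta/4$-net, of size $O(1)$, of $\{b\in B:\|b-u_B\|\le\theta\}$.

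### 4.2 Performance Analysis

**Theorem 4.1.** For fixed $q,k,s$, personalized prediction on $\mathcal W(q,k)$ can be solved with probability $1-\delta$, in polynomial time and from $d\cdot\mathrm{poly}(1/\epsilon)\ln(2/\delta)$ examples, with an $s$-sparse output classifier. The error is $O(\epsilon^{\alpha})$ if $q<\infty$, and $O(\epsilon^\alpha\ln^{2k/(k+3)}(1/\epsilon))$ if $q=\infty$. For centered well-behaved marginals, it is $O(\epsilon^{3/5}\ln^{4/5}(1/\epsilon))$.

The proof, in Appendix C, iterates the following statement.

**Lemma 4.2 (Progress).** Suppose a unit $v$ has $x_0\in h(v)$ and $\Pr[y=1,x\in h(v)]\le\epsilon$, and that $\|u-v\|\le\theta\le1$. With probability at least $1/2$, $\mathrm{Refine}(u,\theta)$ either records a $w$ with $\Pr[y=1,x\in h(w)]\le\tau+4\epsilon$, or makes a call with $\|u'-v\|\le\theta/2$.

## 5 Limitations And Future Directions

For $q\ge4$, including the well-behaved family, we do not determine the exponent when the learner has an arbitrary polynomial number of examples. Our particular instance cannot settle this, because fourth-moment methods recover $v$ from $\tilde O(d^2)$ samples when $\epsilon$ is fixed [MW21].

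Our worst-case reduction covers only $\mathcal W(2,1)$. Elsewhere, hardness for general algorithms depends on Assumption 2.3. Logarithmic gaps remain throughout.

Finally, the hard marginals are not log-concave, and the lower bounds require the reference class to be a homogeneous halfspace. Stronger distributional assumptions or richer reference classes may allow smaller error.

## References

- [ABCS26] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- [ABL17] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
- [ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- [BBHLS21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.
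- [DKM19] I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.
- [FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- [GR09] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SICOMP*, 2009.
- [HJ25a] J. Huang, B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172.
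- [HJ25b] J. Huang, B. Juba. Personalized prediction by learning halfspace reference classes under well-behaved distribution. arXiv:2509.15592.
- [HJ26] J. Huang, B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446.
- [HSSS16] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.
- [Kho02] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.
- [MW21] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- [Pet94] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Analysis Of The Planted Construction

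### Proof of Lemma 3.3

Part 1 follows from the Gaussian component, whose weight is at least $1/2$.

For part 2, any classifier errs with probability $1/2$ on a cluster point. Its joint probability of error and membership in $h(w)$ is thus at least $\eta m_P(w)/2$, with equality for the constant $0$. By part 1 and (2), $m_P(v)\le2\rho$ gives $\mathrm{err}(0,v)\le4\eta\rho\le\epsilon$.

For part 3, since $\beta^q\le\rho$, the cluster contributes $O(\eta M^q\rho)=O(1)$ to the $q$th moment.

For part 4, it contributes $O(\eta M^{-j}\beta^{-1}\rho^{-(j-1)/2})$ to a $j$-dimensional density. This is $O(1)$ by (2). ∎

### Proof of Lemma 3.4

**Density.** Given $T$, the vector $z+\beta g$ is Gaussian, with mean of norm at most $3$. Its covariance has one eigenvalue $2\beta^2\le\rho/2$, and all others lie in $[\rho/2,1]$. By interlacing, the covariance of a $j$-dimensional projection has determinant at least $2\beta^2(\rho/2)^{j-1}$. Lemma 3.3(4) applies.

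**Moments.** The marginal is centered by (1). For a unit $u$ and $t=\langle u,v\rangle$, the law of $\langle u,z\rangle$ is that of $tS+\sqrt{1-t^2}\,\sigma G$.

If $q<\infty$, then $\mathbb E|S|^q=O(\rho)$ and $\sigma^q=O(\rho)$, so Lemma 3.3(3) applies. If $q=\infty$, then $M=1$. On either component, $\langle u,x\rangle$ is a variable bounded by $3$ plus a centered Gaussian of variance at most $1$. Hence, $\|\langle u,x\rangle\|_p\le3+\sqrt p\le4p$.

**Well-behavedness.** Let $q=\infty$ and $k\ge2$. The marginal is a mixture of four Gaussians, each with mean of norm at most $3$ and covariance at most $I$. In dimensions one and two, each weighted component has peak density $O(1)$, as shown above. We may therefore take

$$\psi(r)=O(1)\cdot\exp\left(-(r-3)_+^2/2\right).$$

Lemma 3.3(1) supplies $L$ and $R$.

**Cluster mass.** A Gaussian tail bound gives

$$m_{P_v}(v)\le p_++\Pr[\sqrt2\,\beta G\ge\rho]\le4\rho/3+\rho/2.$$

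If $t=\langle w,v\rangle$ has $|t|\le1/2$, then $\langle w,z+\beta g\rangle$ is $tS$ plus an independent centered Gaussian of standard deviation at least $\sqrt3\sigma/2$. By Chebyshev's inequality,

$$m_{P_v}(w)\ge\Pr[|S|\le\sqrt3\sigma]\Pr[G\ge1]\ge\tfrac23\cdot0.15=\tfrac1{10}.\qquad∎$$

### A correlation bound

Let $\Delta_v=dP_v/dP_0-1$. This function is bounded, because $S$ is a finite mixture of Gaussians of variance $\beta^2<\sigma^2$. Its norm $\chi$ in $L^2(P_0)$ depends only on $\rho$.

**Lemma A.1.** If $v$ is uniform on the sphere or on a hemisphere, then for every integer $l\ge1$,

$$\left\|\mathbb E_v\Delta_v^{\otimes l}\right\|_{L^2(P_0^l)}\le(4\chi l/d)^l.$$

*Proof.* Expand $\Delta_v(z)=\sum_i b_iH_i(\langle v,z\rangle/\sigma)$ in orthonormal Hermite polynomials. By (1), $b_i=0$ for $i\le3$. Thus,

$$|\langle\Delta_v,\Delta_{v'}\rangle|=\Big|\sum_{i\ge4}b_i^2\langle v,v'\rangle^i\Big|\le\chi^2\langle v,v'\rangle^4.$$

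For independent $v,v'$, the squared norm in the statement is $\mathbb E\langle\Delta_v,\Delta_{v'}\rangle^l$. Even moments of $\langle v,v'\rangle$ are the same for the hemisphere and the sphere, and

$$\mathbb E\langle v,v'\rangle^{4l}\le(4l-1)!!/d^{2l}\le(4l/d)^{2l}.\qquad∎$$

### Proof of Proposition 2.4

The likelihood ratio of the sample is $\sum_{J\subseteq[n]}\mathbb E_v\prod_{i\in J}\Delta_v(z_i)$. Its terms are mutually orthogonal, and those with $|J|>D$ are orthogonal to $F$. By Cauchy–Schwarz and Lemma A.1, the squared difference of means is at most

$$\mathrm{Var}_{P_0}F\cdot\sum_{l=1}^D\binom nl\left(\frac{4\chi l}d\right)^{2l}\le\mathrm{Var}_{P_0}F\cdot\sum_{l\ge1}\left(\frac{16e\chi^2nD}{d^2}\right)^l.$$

The last sum is $o(1)$. ∎

### Proof of Theorem 3.1

Choose $c_1$ so that the target error is less than $\eta/20$. By Lemma 3.3(2), a successful output on $\mathcal D[P]$ satisfies

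$$m_P(w)<1/10.\tag{3}$$

We normalize all outputs to unit length.

**Part (a).** Fix any query $x_0$, and draw $v$ uniformly subject to $\langle v,x_0\rangle\ge0$. By Lemmas 3.3 and 3.4, $\mathcal D[P_v]$ satisfies the promise. Let $n=d^{2-\gamma}$, and let $l$ be the largest even integer at most $d/(16\chi\sqrt n)$.

Consider a statistical query $\phi$, with means $p_0$ under $\mathcal D[P_0]$ and $p_v$ under $\mathcal D[P_v]$. An example is a fixed randomized function of $z$. So $\bar\phi(z)=\mathbb E[\phi\mid z]-p_0$ satisfies

$$p_v-p_0=\langle\bar\phi,\Delta_v\rangle,\qquad \|\bar\phi\|^2\le p_0(1-p_0).$$

Lemma A.1 gives

$$\mathbb E_v(p_v-p_0)^l=\langle\bar\phi^{\otimes l},\mathbb E_v\Delta_v^{\otimes l}\rangle\le\left(4\chi l\|\bar\phi\|/d\right)^l.$$

By Markov's inequality, except with probability $2^{-l}$, the number $a=|p_v-p_0|$ satisfies

$$a^2\le\frac{p_0(1-p_0)}{4n}\le\frac{p_v(1-p_v)+a}{4n}.$$

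Then either $a\le1/n$ or $a^2\le p_v(1-p_v)/n$. In both cases, $p_0$ is a valid answer.

Let the oracle answer $p_0$ whenever that is valid. Fix the learner's coins, and consider the run in which every answer is $p_0$. Its queries and its output $w$ do not depend on $v$. Except with probability $2^{d^{\gamma/3}-l}+4/d=o(1)$ over $v$, this is the actual run and $|\langle w,v\rangle|\le1/2$. Lemma 3.4 then shows that (3) fails. By averaging, the learner fails with probability $1-o(1)$ for some $v$.

**Part (b).** Given samples from $P\in\{P_0,P_v\}$, convert them to examples from $\mathcal D[P]$. Run the learner, within its resource bounds, on both queries $\pm e_1$. Estimate $m_P$ at its two outputs from $\lceil\sqrt d\rceil$ fresh samples, and accept if either estimate is below $1/4$.

Under $P_v$, at least one query lies in $h(v)$. By (3), we accept with probability at least $2/3-o(1)$. Under $P_0$, every $w$ has $m_P(w)=1/2$, so we accept with probability $o(1)$. This contradicts Assumption 2.3, applied with a smaller $\gamma$.

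**Part (c).** Take $n=\lceil d^{1+q/4}\rceil$ samples from $P\in\{P_0,P_v\}$, and let $\hat P$ be their empirical distribution. Since $2\le q<4$, this number is subquadratic, $n\ge d^{q/2}$, and $d/n\to0$. We can generate arbitrarily many independent examples from $\mathcal D[\hat P]$.

Halfspaces have VC dimension $O(d)$. So do the sets $\{z:\|Az-a\|\le r\}$ with $A\in\mathbb R^{k\times d}$, because each is given by one quadratic inequality in $O(kd)$ parameters [GJ95]. Thus, with probability $1-o(1)$, $P$ and $\hat P$ agree up to $o(1)$ on all these sets.

The quantity $m_P(w)$ is the mean of a $[0,1]$-valued function of $z$ whose superlevel sets are halfspaces. A projected density of $z+\beta g$ at a given point is the mean of a function bounded by $\beta^{-k}$ whose superlevel sets are of the second kind. Recall that $\beta$ is fixed. Integrating over levels shows that replacing $P$ by $\hat P$ changes all these quantities by $o(1)$, uniformly.

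Under $P_0$, it follows that $m_{\hat P}(w)\ge1/3$ for every $w$. Under $P_v$, it follows that $m_{\hat P}(v)\le2\rho$ and that Lemma 3.3(4) applies.

It remains to check the moments under $P_v$. For an $n\times d$ standard Gaussian matrix $\Gamma$, Chevet's inequality and Gaussian concentration [Ver18] give

$$\max_{\|u\|=1}\|\Gamma u\|_{\ell_q}=O(\sqrt d+n^{1/q})=O(n^{1/q})$$

with probability $1-o(1)$. By the triangle inequality and the law of large numbers, with probability $1-o(1)$ every unit $u$ has

$$\Big(\frac1n\sum_i|\langle u,z_i\rangle|^q\Big)^{1/q}\le\Big(\frac1n\sum_i|S_i|^q\Big)^{1/q}+O(\sigma)=O(\rho^{1/q}).$$

Hence, $\mathcal D[\hat P]$ is a legal instance. Run the learner on it with queries $\pm e_1$, and accept if an output has $m_{\hat P}(w)<1/4$. As in part (b), the advantage is at least $2/3-o(1)$. ∎

## Appendix B: Analysis Of The Worst-Case Construction

### The space and the distribution

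Orient the edge set $E$ of the graph. Let $A=\{(a,b)\in[3]^2:a\ne b\}$ be the six proper colorings of an edge.

A family $(\varphi_e)_{e\in E}$ of vectors in $\mathbb R^A$ is *consistent with total* $\lambda$ if the entries of each $\varphi_e$ sum to $\lambda$, and each vertex $u$ has a vector $\mu_u\in\mathbb R^3$ equal to the marginal at $u$ of every incident $\varphi_e$. Entries may be negative. Consistent families, with arbitrary totals, form a linear space $W_1$.

Set

$$H=\lceil1/\rho\rceil,\qquad t=\lceil4H^2/\gamma_0\rceil,\qquad \kappa=\sqrt{\gamma_0}/13.$$

Let $W=W_1^{\otimes t}$. Its elements are arrays $f=(f_{\mathbf e}(\pi))$, indexed by $\mathbf e\in E^t$ and $\pi\in A^t$. Fixing $\mathbf e$ and $\pi$ outside any one position leaves a consistent family. Give $W$ the inner product $\mathbb E_{\mathbf e}\langle f_{\mathbf e},f'_{\mathbf e}\rangle$, and identify it isometrically with $\mathbb R^d$. This takes polynomial time, since $t$ is constant.

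To sample from $P$, draw a uniform $\mathbf e$ and independent $\mathrm{Bernoulli}(\rho)$ bits $(b_\pi)_{\pi\in A^t}$. Output the vector $z\in W$ for which

$$\langle f,z\rangle=\sum_\pi(b_\pi-\rho)f_{\mathbf e}(\pi)\qquad\text{for all }f\in W.\tag{4}$$

Then $\mathbb Ez=0$ and $\mathbb E\langle f,z\rangle^2=\rho(1-\rho)\|f\|^2$.

### Soundness lemmas

For $\varphi\in\mathbb R^A$, let $\mathrm{dist}(\varphi)$ be its distance to the set of vectors with at most one nonzero entry.

**Lemma B.1.** If the graph is far and $(\varphi_e)$ is consistent with total $\lambda$, then $\mathrm{dist}(\varphi_e)^2\ge\lambda^2/20$ for at least a $\gamma_0$ fraction of edges.

*Proof.* The case $\lambda=0$ is trivial, so scale to $\lambda=1$. Color each vertex $u$ by a largest entry of $\mu_u$.

Suppose $\mathrm{dist}(\varphi_e)^2<1/20$ for $e=(u,u')$. Then the five entries other than some $(a,b)$ have total absolute value less than $1/2$. So $\mu_u(a)>1/2$, and the other entries of $\mu_u$ are less than $1/2$. Thus, $u$ gets color $a$, and likewise $u'$ gets color $b\ne a$. Every monochromatic edge therefore satisfies the claimed inequality. ∎

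The *head* of $f_{\mathbf e}$ consists of its $H$ entries of largest magnitude, with ties broken arbitrarily. The rest is its *tail* $f^{\mathrm{tail}}_{\mathbf e}$. Call $f_{\mathbf e}$ *spread* if $\|f_{\mathbf e}^{\mathrm{tail}}\|\ge\kappa\|f_{\mathbf e}\|$. The zero vector is spread.

**Lemma B.2.** If the graph is far, then for every $f\in W$, at least a $\gamma_0/4$ fraction of the vectors $f_{\mathbf e}$ are spread.

*Proof.* Call $(\mathbf e,i)$ *clean* if $f_{\mathbf e}$ is not spread and no two strings indexing its head differ only in position $i$.

Fix $i$ and all edges of $\mathbf e$ other than $e_i$. For each $\omega\in A^{t-1}$, the slices $f_{\mathbf e}(\omega,\cdot)$ form a consistent family as $e_i$ varies. Let $\lambda(\omega)$ be its total. The vector $\lambda$ does not depend on $e_i$.

If $(\mathbf e,i)$ is clean, each slice contains at most one head entry. Summing out position $i$ therefore preserves the norm of the head, and multiplies the norm of the tail by at most $\sqrt6$. It follows that

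$$\|\lambda\|\ge(1-\kappa-\sqrt6\kappa)\|f_{\mathbf e}\|\ge\|f_{\mathbf e}\|/2>0,$$

and

$$\sum_\omega\mathrm{dist}(f_{\mathbf e}(\omega,\cdot))^2\le\|f^{\mathrm{tail}}_{\mathbf e}\|^2\le4\kappa^2\|\lambda\|^2.\tag{5}$$

Suppose at least a $1-\gamma_0/2$ fraction of the choices of $e_i$ were clean. For each $\omega$, at least a $\gamma_0/2$ fraction would be clean and satisfy the inequality of Lemma B.1. Summing (5) over clean choices and dividing by $|E|$ would give $\gamma_0/40\le4\kappa^2=4\gamma_0/169$, which is false.

So at least a $\gamma_0/2$ fraction of all pairs $(\mathbf e,i)$ are not clean. Each pair of head strings can spoil at most one position $i$. Such collisions account for a fraction of at most $H^2/t\le\gamma_0/4$, and in the remaining unclean pairs $f_{\mathbf e}$ is spread. ∎

### Proof of Proposition 3.5

Given a proper coloring, let $v_{\mathbf e}$ be the indicator of its restriction to $\mathbf e$. Then $v$ is a unit vector in $W$. By (4), $\langle v,z\rangle$ is a $\mathrm{Bernoulli}(\rho)$ bit minus $\rho$, as required.

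Now suppose the graph is far. Fix $f\in W$, and condition on an $\mathbf e$ for which $f_{\mathbf e}$ is spread. Write $Z=\langle f,z\rangle$. If $f_{\mathbf e}=0$, then $Z\ge0$ with certainty.

Otherwise, scale so that $\|f_{\mathbf e}\|=1$, and let $Z'$ be the contribution of the tail to (4). Each tail entry has square at most $1/H\le\rho$. Hence,

$$\mathbb EZ'^2\ge\kappa^2\rho/2,\qquad \mathbb EZ'^4\le3\rho^2+\rho\cdot\rho=4\rho^2.$$

The head contributes an independent mean-zero term. Jensen's and Hölder's inequalities thus give

$$\mathbb E|Z|\ge\mathbb E|Z'|\ge\frac{(\mathbb EZ'^2)^{3/2}}{(\mathbb EZ'^4)^{1/2}}\ge\frac{\kappa^3\sqrt\rho}6.$$

On the other hand, $\mathbb E|Z|=2\mathbb EZ_+\le2\sqrt{\rho\Pr[Z>0]}$. So $\Pr[Z>0]\ge\kappa^6/144$. By Lemma B.2, we may take $c_2=\gamma_0\kappa^6/576$. ∎

### Proof of Theorem 3.2

Use the parameters of Section 3.1 with $(q,k)=(2,1)$, and take $P$ from Proposition 3.5. The noise $\beta g$ bounds all one-dimensional densities of $z+\beta g$ by $1/\beta$. By Lemma 3.3, $\mathcal D[P]$ has every distributional property in the theorem.

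If the graph is 3-colorable, then $m_P(v)\le\rho+\Pr[\beta G\ge\rho]\le2\rho$. The promise thus holds for at least one of the queries $\pm e_1$. If the graph is far, symmetry of the noise gives $m_P(w)\ge c_2/2$ for every $w$.

Choose $c_1$ so that the target error is at most $c_2\eta/8$. A successful output then has $m_P(w)\le c_2/4$. Running the learner on both queries and estimating $m_P$ at its outputs decides the gap problem in BPP.

Finite precision causes no difficulty. Since $\beta$ is fixed, an exponentially small error in computing $z$ changes the law of an example by an exponentially small total variation distance. ∎

## Appendix C: Analysis Of Algorithm 1

We may assume that $\epsilon$ is below a small constant.

### Proof of Lemma 4.2

Write $\xi=\langle v,x\rangle$ and $\zeta=\langle v-u,x\rangle$, so that $\langle u,x\rangle=\xi-\zeta$. Let $p=q$ if $q$ is finite, and $p=\ln(1/\epsilon)\ge2$ otherwise. In both cases, $\mathbb E|\zeta|^p\le(\theta\Lambda)^p\epsilon$. Markov's and Hölder's inequalities give

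$$\Pr[|\zeta|>\theta\Lambda]\le\epsilon,\qquad \mathbb E\big[\zeta^2\mathbb 1\{|\zeta|>\theta\Lambda\}\big]\le\theta^2\Lambda^2\epsilon,$$

$$\mathbb E\big[(\theta\Lambda+|\zeta|)\mathbb 1\{y=1,\xi\ge0\}\big]\le2\theta\Lambda\epsilon.$$

With probability at least $3/4$, the empirical versions of both expectations are at most eight times these bounds. By the VC theorem, with probability at least $3/4$ the sample estimates within $\epsilon$ the probability of every intersection of at most $2k$ affine halfspaces, with or without the condition $y=1$. Assume both events hold.

**Case 1: the minimum in step 2 is at most $\tau$.** A point with $\langle u,x\rangle>\theta\Lambda$ has $\xi\ge0$ or $|\zeta|>\theta\Lambda$. The examples with $y=1$ outside $I$ therefore have empirical mass at most $3\epsilon$.

Those in $I$ with $\langle w,x\rangle\ge0$ have empirical mass at most $\tau$. Hence, $\Pr[y=1,\langle w,x\rangle\ge0]\le\tau+4\epsilon$. If $w=0$, this bounds $\Pr[y=1]$, so any replacement works.

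**Case 2: the minimum exceeds $\tau$.** The dual program maximizes $\frac1n\sum_{i\in I}a_i$ subject to $a_i\in[0,1]$ and $\sum a_ix_i\in\mathbb R_{\ge0}\,x_0$. Scaling down a dual optimum gives the weights in step 3. Let $\mu$ place mass $a_i/n$ at $x_i$. It has total mass $\tau$ and is dominated by the empirical distribution.

Since $\langle v,x_0\rangle\ge0$, we have $\int\xi\,d\mu\ge0$. On $I$, we have $\xi\le\theta\Lambda+|\zeta|$. Consequently,

$$\int|\xi|\,d\mu\le2\int\xi_+\,d\mu\le32\theta\Lambda\epsilon.\tag{6}$$

Put $r=128\theta\Lambda\epsilon/\tau\le\theta\Lambda$, and let $F=\{|\xi|\le r,\ |\zeta|\le\theta\Lambda\}$. By (6),

$$\mu(F)\ge3\tau/4-2\epsilon.$$

The slab $\{|\xi|\le r\}$ thus has true mass at least $\tau/4$, so $2Ur\ge\tau/4$. This gives $\theta\ge\tau^2/(1024U\Lambda\epsilon)>\theta_0$, and the procedure does not stop.

Every point retained in step 4 has $|\xi|\le2\theta\Lambda+|\zeta|$, and therefore

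$$\xi^2\le3\theta\Lambda|\xi|+9\zeta^2\mathbb 1\{|\zeta|>\theta\Lambda\}.$$

Together with (6), this yields

$$v^\top\Sigma v\le168\,\theta^2\Lambda^2\epsilon=\theta^2\lambda_*/16,\qquad \lambda_*:=2688\Lambda^2\epsilon.\tag{7}$$

We claim that the $j$th smallest eigenvalue of $\Sigma$ exceeds $\lambda_*$. Suppose not. The span of the $j$ lowest eigenvectors contains a $(j-1)$-dimensional subspace $V$ orthogonal to $v$. Step 4 retains every point of $I$ in $F$, so

$$\int_F\|x_V\|^2\,d\mu\le j\lambda_*.$$

Consider the box in which $|\xi|\le r$ and each coordinate of $x_V$, in an orthonormal basis, has magnitude at most $\sqrt{4j\lambda_*/\tau}$. By Markov's inequality, its $\mu$-mass is at least $\tau/2-2\epsilon$. Its true mass is therefore at least $\tau/4$. The $j$-dimensional density bound now gives

$$\frac\tau4\le2Ur\left(\frac{16j\lambda_*}\tau\right)^{(j-1)/2}\le C_j\,U\Lambda^j\left(\frac\epsilon\tau\right)^{(j+1)/2},$$

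where $C_j$ depends only on $j$. This contradicts the definition of $\tau$ when $C$ is large enough, and proves the claim.

The claim and (7) give $\|v-v_B\|\le\theta/4$. Also, $\|v_B-u_B\|\le\theta$. Some point of the net in step 5 is thus within $\theta/4$ of $v_B$, and within $\theta/2$ of $v$. ∎

### Proof of Theorem 4.1

**One classifier.** The recursion has $D=O(\ln(1/\epsilon))$ levels and constant branching, so it makes $\mathrm{poly}(1/\epsilon)$ calls. The initial guess satisfies $\|0-v\|=1$.

Follow one child with a valid guess at each level. Each call uses fresh examples, and calls at the last level have no children. By Lemma 4.2, with probability at least $2^{-D}$ some recorded vector has joint error at most $\tau+4\epsilon$. Repeating the recursion $\lceil2^D\ln(3/\delta)\rceil$ times reduces the failure probability to $\delta/3$.

**Sparse classifiers.** Draw

$$m=O\big((s\ln(2d)\ln(1/\epsilon)+\ln(3/\delta))/\epsilon\big)$$

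points, and list one $s$-sparse classifier for each labeling that the class induces on them. This takes time $(md)^{O(s)}$. By the VC theorem, with probability $1-\delta/3$ the list contains a $c'$ with $\Pr[c'\ne c^*]\le\epsilon$. Its joint error on $h(v)$ is at most $2\epsilon$.

Run the preceding procedure, with parameter $2\epsilon$, on the mistakes of every listed classifier. The same examples can be reused, since only the run for $c'$ has to succeed.

**Selection.** A fresh validation sample estimates the joint errors of all recorded pairs within $\epsilon$, with probability $1-\delta/3$. Return the pair with the smallest estimate. Its halfspace contains $x_0$ and has mass at least $R$, so its conditional error is $O(\tau/R)$. Substituting the value of $\Lambda$ into $\tau$ gives the stated bounds. ∎
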